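\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\ov}{\overline}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sJ}{\mathsf{J}}

\begin{document}

\title{Complete Solution of Matrix Equation $EXF=Af(X)B+C$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the matrix equation $EXF=Af(X)B+C$, where $f(X)$ is $X^{\T}$, $\ov X$ or $X^{\Hh}$, for arbitrary singular or rectangular coefficients over any field (with a nontrivial involution in the last two cases). Except when $f(X)=X^{\T}$ in characteristic two, the equation is solvable if and only if some explicit scalar conditions hold and one standard Stein equation, whose unknown is no larger than $X$, is solvable. The general solution is then recovered from that Stein equation. This extends a theorem of Zhou, Lam and Duan, who treated $E=I$ and $F=I$. In every characteristic we obtain a closed formula for the degree of freedom, and a deterministic algorithm which decides solvability and finds a solution in $O(N^3)$ exact field operations, where $N$ is the largest dimension. We also characterize, by small pencils and the ranks of the coefficients, when there is at most one solution and when there is a solution for every $C$. This answers a question of De Ter\'an, Iannazzo, Poloni and Robol. The reduction and the formula extend to periodic systems.
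\end{abstract}

\section{Introduction}

Linear matrix equations are a basic tool in the analysis of linear systems. The standard Stein equation
\begin{equation}\label{stein}
W=\mathcal AW\mathcal B+\mathcal C
\end{equation}
belongs to discrete-time systems. Its two-sided form $EXF=AXB+C$ belongs to descriptor systems, whose coefficients may be singular or rectangular, and can be solved through the Kronecker canonical form \cite{kosir}. Equations in which the unknown also occurs transposed arise in palindromic eigenvalue problems \cite{ddgmr}.

Zhou, Lam and Duan \cite{zld} studied the complex equation
\begin{equation}\label{old}
X=Af(X)B+C,\qquad f(X)\in\{X^{\T},\ov X,X^{\Hh}\}.
\end{equation}
They proved that it is solvable exactly when an equation (\ref{stein}) of the same size is solvable, and that its general solution is $\frac12(W+Af(W)B+C)$. They also found the degree of freedom for $\ov X$ and $X^{\Hh}$. Chiang extended the reduction to operators $f$ of any finite period \cite{chiangf}, and the exact uniqueness condition for $X^{\T}$ can be found in \cite{chiangT}. The reduction consists in substituting (\ref{old}) into itself. This step is not available for the general two-term equation
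\begin{equation}\label{main}
EXF=Af(X)B+C,
\end{equation}
unless one of the two terms has invertible coefficients.

The structural results on (\ref{main}) mostly concern nonsingular problems. For $X^{\T}$ and $X^{\Hh}$, unique solvability for every $C$ was characterized in \cite{di16} for square coefficients and in \cite{dipr18} for rectangular ones. Nonsingular periodic systems with square coefficients are characterized in \cite{dipr19,di25}, and \cite{dipr19} solves them in time cubic in the matrix size. For singular problems, the solution spaces are known in the special cases $AX+X^\star B=0$ \cite{ddgmr} and $AX+BX^\star=0$ \cite{dt13}, where $\star\in\{\T,\Hh\}$. There is also a Roth-type criterion \cite{dfks}, which turns solvability into an equivalence problem for block matrices. Section 5 of \cite{dipr18} leaves open the characterization, by small pencils, of three properties of (\ref{main}): at most one solution, solvability for every $C$, and unique solvability for a given $C$.

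In this paper we extend the theorem of \cite{zld} to (\ref{main}), with no assumption on the coefficients.
\begin{itemize}
\item Theorems \ref{th1} and \ref{th4} reduce (\ref{main}) to explicit scalar conditions and one Stein equation (\ref{stein}) of no larger size, and give the general solution. For $X^{\T}$ in characteristic two, where already the theorem of \cite{zld} fails, the Stein equation is replaced by an equation $Z=A_0Z^{\T}+C_0$. In all cases solvability is decided, and a solution is found, in $O(N^3)$ exact operations. Gaussian elimination on the vectorized equation takes $O(N^6)$.
\item Theorems \ref{th2} and \ref{th4} give the degree of freedom in closed form.
\item Theorem \ref{th3} settles the first two questions of \cite{dipr18} and, together with Theorem \ref{th1}, the third.
\end{itemize}

Two ingredients come from the representation theory of quivers. One is the decomposition of a cycle of maps into strings and a regular part. It is classical for linear maps \cite{df,serg}, and is given in \cite{dfkks} for complex linear and semilinear maps. The other is the description of a tensor product of strings by overlapping intervals, as in Herschend's work \cite{hersch}. We prove what we need of both, since we work over any field and count operations.

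Section \ref{s2} fixes notation and treats the case of invertible coefficients. Section \ref{s3} contains the basic results on cycles and chains. Equation (\ref{main}) is solved for $X^{\T}$ and $X^{\Hh}$ in Section \ref{s4}, and for $\ov X$ in Section \ref{s5}. Section \ref{s6} deals with periodic systems, and Section \ref{s7} concludes.

\section{\label{s2}Notations and Preliminaries}

\subsection{Notations}

Let $\K$ be a field with an automorphism $a\mapsto\ov a$ of order $e\in\{1,2\}$, and let $\K_0$ be its fixed field. We take $e=1$ when $f(X)=X^{\T}$, and $e=2$ when $f(X)=\ov X$ or $f(X)=X^{\Hh}$. Then $X^\star=\ov X^{\T}$ stands for both $X^{\T}$ and $X^{\Hh}$. For complex equations, $\K_0=\mathbf C$ if $e=1$ and $\K_0=\mathbf R$ if $e=2$.

The \emph{degree of freedom} of an equation is the dimension over $\K_0$ of the solution space of its homogeneous version. The dimensions of $E,F,A,B$ are positive, and $N$ denotes the largest dimension in the problem at hand. An \emph{operation} is an exact arithmetic operation, conjugation or zero test in $\K$. Jordan blocks are taken over an algebraic closure, and $[a,b]$ denotes an interval of integers.

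We fix $\theta\in\K$ with $\theta+\ov\theta=1$. One can take $\theta=\frac12$ if $\operatorname{char}\K\ne2$. If $\operatorname{char}\K=2$ and $e=2$, one can take $\theta=\omega/(\omega+\ov\omega)$ with $\omega\notin\K_0$. No such $\theta$ exists if $\operatorname{char}\K=2$ and $f(X)=X^{\T}$, which we call the \emph{exceptional case}.

\subsection{Equations with Invertible Coefficients}

For nonsingular $\mathcal A$ and $\mathcal B$, put
\[
\sigma(\mathcal A,\mathcal B)=\sum_{\mu_i\mu'_j=1}\min\{k_i,k'_j\},
\]
where $(k_i,\mu_i)$ and $(k'_j,\mu'_j)$ are the sizes and eigenvalues of the Jordan blocks of $\mathcal A$ and of $\mathcal B$. This is the dimension over $\K$ of the solution space of $W=\mathcal AW\mathcal B$ \cite[Chapter VIII]{gant}.

We use Storjohann's theorem \cite{stor}: over any field, a similarity taking a matrix to a direct sum of companion matrices can be computed deterministically in $O(N^3)$ operations. The companion matrix of $g=t^d+\sum_{k=1}^dg_kt^{k-1}$ is the matrix of multiplication by $t$ on $\K[t]/(g)$ in the basis $1,t,\dots,t^{d-1}$. The next lemma is the usual companion matrix method.

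\begin{lemma}\label{lstein}
For nonsingular $\mathcal A$ and $\mathcal B$, one can compute $\sigma(\mathcal A,\mathcal B)$, decide whether (\ref{stein}) is solvable, and find a solution if there is one, in $O(N^3)$ operations.
\end{lemma}

\begin{proof}
Bring $\mathcal A$ and $\mathcal B^{\T}$ to direct sums of companion matrices. The equation splits into blocks $W=GWG'^{\T}+\mathcal C$, where $G$ and $G'$ belong to polynomials $g$ and $g'$ of degrees $d$ and $d'$. Column by column, such a block reads
\[
w_k=G(w_{k-1}-g'_kw_{d'})+c_k,\qquad w_0=0.
\]
So $w_{d'}$ determines $W$, and the only condition on it is
\[
\Bigl(I+\sum_{k}g'_kG^{d'-k+1}\Bigr)w_{d'}=\sum_kG^{d'-k}c_k .
\]
This is a linear congruence modulo $g$. Euclid's algorithm decides and solves it, and gives the dimension of its solution space as the degree of a greatest common divisor. The cost is $O((d+d')^2)$ for each block, hence $O(N^3)$ in total.
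\end{proof}

Now let $A_0\in\K^{r\times r}$ and $B_0\in\K^{s\times s}$ be nonsingular, with $s=r$ and $B_0=I$ if $f(X)=X^\star$. Put $\Phi(Z)=A_0f(Z)B_0$ and consider
\begin{align}
Z&=\Phi(Z)+C_0,\label{core}\\
W&=\Phi^2(W)+\Phi(C_0)+C_0.\label{aux}
\end{align}
Equation (\ref{aux}) has the form (\ref{stein}). Its coefficients are $(\mathcal A,\mathcal B)=(A_0,A_0^\star)$ if $f(X)=X^\star$, and $(\mathcal A,\mathcal B)=(A_0\ov{A_0},\ov{B_0}B_0)$ if $f(X)=\ov X$. In terms of the Jordan blocks $(k_i,\mu_i)$ of $A_0$, define
\begin{equation}\label{nu}
\nu(A_0)=\sum_{i<j,\ \mu_i\mu_j=1}\min\{k_i,k_j\}+\sum_{\mu_i=1}\Bigl\lceil\frac{k_i}2\Bigr\rceil+\sum_{\mu_i=-1,\ \mu_i\neq1}\Bigl\lfloor\frac{k_i}2\Bigr\rfloor .
\end{equation}
Over $\mathbf C$, Item 1 below and the case $e=2$ of Item 2 are due to \cite{zld}, and the case $e=1$ of Item 2 follows from \cite{ddgmr}.

\begin{lemma}\label{lcore}
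The following statements hold.
\begin{enumerate}
\item Outside the exceptional case, the solutions of (\ref{core}) are exactly the matrices $\theta W+\ov\theta(\Phi(W)+C_0)$ with $W$ a solution of (\ref{aux}).
\item The degree of freedom $\delta_0$ of (\ref{core}) is $\sigma(\mathcal A,\mathcal B)$ if $e=2$, and $\nu(A_0)$ if $e=1$.
\item In all cases one can compute $\delta_0$, decide whether (\ref{core}) is solvable, and find a solution if there is one, in $O(N^3)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Proof of Item 1}. Put $\Psi(Z)=\Phi(Z)+C_0$, so that (\ref{aux}) reads $\Psi^2(W)=W$. For such $W$,
\[
\Psi\bigl(\theta W+\ov\theta\Psi(W)\bigr)=\ov\theta\Psi(W)+\theta\Psi^2(W)=\theta W+\ov\theta\Psi(W).
\]
Conversely, a solution $Z$ of (\ref{core}) is obtained from $W=Z$.

\textit{Proof of Item 2}. Let $e=2$, let $\omega\notin\K_0$, and let $\mathcal S$ be the fixed space of $\Phi$. If $\Phi^2(W)=W$, then $Z_1=W+\Phi(W)$ and $Z_2=\omega W+\ov\omega\Phi(W)$ lie in $\mathcal S$, and $W=(Z_2-\ov\omega Z_1)/(\omega-\ov\omega)$. Hence the fixed space of $\Phi^2$ is $\mathcal S+\omega\mathcal S$. The sum is direct, because $\Phi$ acts on $\omega\mathcal S$ as multiplication by $\ov\omega/\omega\ne1$. Thus $\delta_0=\sigma(\mathcal A,\mathcal B)$.

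Let $e=1$. The substitution $Z\mapsto PZP^{\T}$ changes $A_0$ by a similarity. If $A_0=\bigoplus M_i$, the equations for the blocks $Z_{ij}$ and $Z_{ji}$, $i<j$, are equivalent to
\begin{equation}\label{off}
Z_{ij}=M_iZ_{ij}M_j^{\T}+M_iC_{ji}^{\T}+C_{ij},\qquad Z_{ji}=M_jZ_{ij}^{\T}+C_{ji},
\end{equation}
where $C_{ij}$ are the blocks of $C_0$. Extend $\K$ and take the $M_i$ to be Jordan blocks. Then (\ref{off}) accounts for the first sum in (\ref{nu}).

It remains to treat $Z=MZ^{\T}$ for one Jordan block $(k,\mu)$. Let $y$ be a cyclic vector of $G=M^{\T}$. The equation says that the form $b(x,x')=x^{\T}Zx'$ satisfies $b(x,x')=b(x',Gx)$. Applying this twice shows that $b(G^iy,G^jy)=s_{j-i}$ depends only on $j-i$. The sequence $(s_i)_{i\in\mathbf Z}$ determines $b$ and satisfies
\begin{equation}\label{seq}
s_i=s_{1-i},\qquad(\Sigma-\mu)^ks=0,
\end{equation}
where $\Sigma$ is the shift. Conversely, let $s$ satisfy (\ref{seq}). The form $b(t^i,t^j)=s_{j-i}$ on $\K[t,t^{-1}]$ satisfies $b(x,x')=b(x',tx)$. It vanishes when its second argument, and hence also when its first, is a multiple of $(t-\mu)^k$. So it defines a solution.

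Call $s$ symmetric if $s_i=s_{1-i}$. A solution of (\ref{seq}) is also annihilated by $(\Sigma^{-1}-\mu)^k$, so it is zero if $\mu^2\ne1$. If $\mu^2=1$, put
\[
\Delta=\Sigma^{-1}(\Sigma-\mu)^2=\Sigma-2\mu+\Sigma^{-1}.
\]
This operator preserves symmetry. A symmetric $s$ with prescribed symmetric $\Delta s$ is obtained recursively from the free value $s_0=s_1$. Hence $\Delta$ is onto the symmetric sequences and has a one-dimensional kernel there. For $k=2h$, the solution space of (\ref{seq}) therefore has dimension $h$. For $k=2h+1$, it is the preimage under $\Delta^h$ of the symmetric multiples of $(\mu^i)$. Its dimension is $h+1$ if $\mu=1$, and $h$ otherwise. This proves (\ref{nu}).

\textit{Proof of Item 3}. For $e=2$, combine Lemma \ref{lstein} with Items 1 and 2. For $e=1$, take the $M_i$ to be companion matrices. The equations (\ref{off}) are solved as in Lemma \ref{lstein}. A diagonal block of size $d$ reads
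\[
z_{ij}=z_{j,i-1}-g_iz_{jd}+c_{ij},\qquad z_{j0}=0.
\]
Replace $z_{jd}$ in the second term on the right by a new unknown $t_j$. By induction on $i+j$, every $z_{ij}$ is then an affine function of $t_1,\dots,t_d$, and all these functions are computed in $O(d^3)$ operations. What remains is the $d\times d$ linear system $z_{jd}=t_j$. Summing over the blocks gives $O(N^3)$.
\end{proof}

\section{\label{s3}Basic Results on Cycles and Chains}

A \emph{cycle} of length $2\ell$ consists of finite-dimensional $\K$-spaces $V_j$, $j\in\mathbf Z/2\ell\mathbf Z$, and of maps
\[
\alpha:V_j\to V_{j+1},\qquad\beta:V_j\to V_{j-1}\qquad(j\text{ even}).
\]
Each map is linear ($x\mapsto Gx$) or conjugate-linear ($x\mapsto G\ov x$). A \emph{string} on $[a,b]$ is a family of vectors $v_j\in V_j$, $j\in[a,b]$, such that
\[
\alpha v_j=v_{j+1},\qquad\beta v_j=v_{j-1}\qquad(j\in[a,b]\text{ even}),
\]
where $v_{a-1}=v_{b+1}=0$. A \emph{regular part} is a family of subspaces $U_j\subseteq V_j$ between which all the maps restrict to bijections.

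\begin{proposition}\label{pdec}
The spaces of any cycle have bases which together consist of disjoint strings and of bases of a regular part. They can be computed in $O(D^2N)$ operations, where $D=\sum_j\dim V_j$ and $N=\max_j\dim V_j$.
\end{proposition}

\begin{proof}
\textit{Existence}. We use induction on $D$. If all maps are bijective, the whole cycle is a regular part. Otherwise some map is not injective or not surjective. The assertion is preserved by passing to the dual spaces (with indices shifted by one), which exchanges these two defects. It is also preserved by $j\mapsto-j$, which exchanges $\alpha$ and $\beta$. So we may assume that $\alpha v=0$ for some nonzero $v\in V_j$ with $j$ even. Make $v$ a basis vector.

If $\beta v=0$, then $v$ is a string, and the induction hypothesis applies to the span of the other basis vectors. Otherwise make $w=\beta v$ a basis vector of $V_{j-1}$. Decompose the quotient of the cycle by the span of $v$ and $w$, and lift the resulting bases. Only the row of $w$, in the matrices of $\alpha:V_{j-2}\to V_{j-1}$ and $\beta:V_j\to V_{j-1}$, needs repair.

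First consider $\alpha$. On the quotient, its matrix is the direct sum of a nonsingular matrix and a partial permutation matrix. By subtracting multiples of the other rows, we clear the row of $w$ except in the columns of those $u\in V_{j-2}$ which end a string. For these, $\alpha u=c_uw$.

Next add multiples of $v$ to the other basis vectors of $V_j$, so as to clear the row of $w$ in $\beta$ except in the column of $v$. Since $\alpha v=0$, this does not change $\alpha$.

If all $c_u$ vanish, then $(w,v)$ is a new string and we are done. Otherwise consider the strings with $c_u\ne0$. Index them so that they end at $j-2$, and rescale their vectors, from last to first, so that $c_u=1$. Let $S=(v_i)$ be a shortest one among those with an even left end, or a longest one if all left ends are odd. For each other such string $S'=(v'_i)$, replace $v'_i$ by $v'_i-v_i$ at all common indices $i$. The relations of $S'$ can fail only at the left end of the overlap, and only if the lengths differ. If $S'$ is longer, then $S$ starts at an even index $a$, and $\beta(v'_a-v_a)=v'_{a-1}$ as required. If $S'$ is shorter, then it starts at an odd index, where there is nothing to check. Now $\alpha$ annihilates the last vector of $S'$, and $S$ followed by $w,v$ is a string.

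\textit{Cost}. There are at most $D$ levels of induction. Each uses $O(D)$ elementary changes of basis; in the last step this holds because the strings are disjoint. Each change is applied once, at cost $O(N)$, to the full matrices of the cycle, to the transformation matrix and to its inverse. The nonsingular blocks do not change after the deepest level. Once their inverses are computed, the multipliers for the first step cost $O(N^2)$ per level.

It remains to find $v$ in $O(N^2)$ operations per level. Keep each matrix $G$ at its original size, with discarded rows and columns set to zero. Maintain nonsingular $P,P'$ such that $\Pi=PGP'$ is a partial permutation matrix. This supplies the rank of $G$ and bases of $\ker G$ and $\ker G^{\T}$, from which $v$ is read off. Passing to the next level makes a bounded number of rank-one changes in these matrices. So suppose that $\Pi$ becomes $\Pi+xy^{\T}$ with $y_k\ne0$. Subtracting multiples of column $k$ from the other columns confines the difference from $\Pi$ to column $k$ and at most one row. The ones of $\Pi$ outside that row and column clear the entries facing them. The rest has rank at most two and needs at most two pivots. This is $O(N)$ elementary operations on rows and columns. The total cost is $O(D^2N+DN^2)=O(D^2N)$.
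\end{proof}

The interval of a string is $2c+I_0$, where $c\in\mathbf Z/\ell\mathbf Z$ is called its \emph{label} and $I_0$ is one of the intervals below. If all maps are linear, each string gives one Kronecker block of the pencil $\lambda\alpha-\beta$, as indicated.
\[
\begin{array}{c|c|l}
\text{type}&I_0&\text{Kronecker block}\\\hline
\sR_\varepsilon&[0,2\varepsilon]&\text{right singular, of size }\varepsilon\times(\varepsilon+1),\ \varepsilon\ge0\\
\sL_\eta&[1,2\eta+1]&\text{left singular, of size }(\eta+1)\times\eta,\ \eta\ge0\\
\sJ^0_k&[0,2k-1]&\text{Jordan block of size }k\ge1\text{ at }0\\
\sJ^\infty_k&[1,2k]&\text{Jordan block of size }k\ge1\text{ at }\infty
\end{array}
\]
For two strings $S,S'$, define a set of integers $H(S,S')$ by
\begin{equation}\label{table}
\begin{array}{cc|c}
S&S'&H(S,S')\\\hline
\sR_\varepsilon&\sR_{\varepsilon'}&[-\varepsilon',\varepsilon]\\
\sR_\varepsilon&\sJ^0_k&[\varepsilon-k+1,\varepsilon]\\
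\sR_\varepsilon&\sJ^\infty_k&[-k,-1]\\
\sR_\varepsilon&\sL_\eta&[\varepsilon-\eta,-1]\\
\sJ^0_k&\sJ^\infty_l&[-l,\min\{k,l\}-l-1]
\end{array}
\end{equation}
together with $H(S',S)=-H(S,S')$. For all other pairs of types, $H(S,S')$ is empty.

\begin{lemma}\label{lcount}
Let $S,S'$ be strings of cycles of length $2\ell$, with intervals $I,I'$ and labels $c,c'$. The number of $\tau\equiv2j\pmod{2\ell}$ for which $I\cap(I'+\tau)$ is nonempty and has two even ends equals
\[
\langle S,S'\rangle_j=\#\{h\in H(S,S'):h\equiv j+c'-c\pmod\ell\}.
\]
\end{lemma}

\begin{proof}
Put $2h=\tau+2c'-2c$. We must show that $I_0\cap(I'_0+2h)$ is nonempty with even ends exactly when $h\in H(S,S')$. This property means that the intervals meet, and that every odd end of either interval lies strictly beyond the corresponding end of the other. It is impossible if both left ends or both right ends are odd, which disposes of the pairs not listed. For the five rows of (\ref{table}), it reads in turn:
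\begin{gather*}
-2\varepsilon'\le2h\le2\varepsilon;\qquad 2h\le2\varepsilon<2h+2k-1;\qquad 2h+1<0\le2h+2k;\\
2h+1<0\ \text{ and }\ 2\varepsilon<2h+2\eta+1;\qquad 2h+1<0\le2h+2l<2k-1 .
\end{gather*}
These are the stated intervals.
\end{proof}

A \emph{chain} of width $u$ on $[a,b]$ is a system
\begin{equation}\label{chain}
x_{j-1}-G_j(x_{j+1})=c_j\qquad(j\in[a,b]\text{ odd}),\qquad x_{a-1}=x_{b+1}=0,
\end{equation}
with unknowns $x_j\in\K^u$ for even $j\in[a,b]$, where the $G_j$ are $\K_0$-linear bijections. We call it \emph{free} if $a$ and $b$ are both even, and \emph{constrained} if they are both odd.

\begin{lemma}\label{lchain}
A free chain has exactly one solution for each value of $x_b\in\K^u$. A constrained chain has at most one solution, and has one if and only if
\begin{equation}\label{cond}
c_a+G_a\bigl(c_{a+2}+G_{a+2}(\cdots+G_{b-2}(c_b))\bigr)=0.
\end{equation}
Every other chain has exactly one solution.
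\end{lemma}

\begin{proof}
If $a$ is even, the equations determine the unknowns from right to left, starting from $x_b$ ($b$ even) or from $x_{b+1}=0$ ($b$ odd). If $a$ is odd and $b$ is even, they determine the unknowns from left to right. If both are odd, substitution from right to left leaves only the equation with $j=a$, which becomes (\ref{cond}).
\end{proof}

\section{\label{s4}Equation $EXF=AX^\star B+C$}

In this section we consider
\begin{equation}\label{star}
EXF=AX^\star B+C,
\end{equation}
where $E\in\K^{p\times m}$, $F\in\K^{n\times q}$, $A\in\K^{p\times n}$, $B\in\K^{m\times q}$ and $C\in\K^{p\times q}$ are arbitrary, and $X\in\K^{m\times n}$ is unknown. Its cycle has length four:
\[
(V_0,V_1,V_2,V_3)=(\K^m,\K^p,\K^n,\K^q),
\]
with $\alpha=E$ and $\beta=B^\star$ on $V_0$, and with $\alpha=F^\star$ and $\beta=A$ on $V_2$. Then $\lambda\alpha-\beta$ is
\[
Q(\lambda)=\begin{bmatrix}\lambda E&-A\\-B^\star&\lambda F^\star\end{bmatrix},
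\]
which is, up to signs and block order, the pencil used in \cite{di16,dipr18}.

Fix a decomposition as in Proposition \ref{pdec}, and let $r=\dim U_j\le\min\{m,n,p,q\}$. Choose the bases of the $U_j$ so that three of the four maps have the matrix $I_r$, and let $A_0$ be the matrix of the fourth, $\beta:U_2\to U_1$. Thus $Q(\lambda)$ is strictly equivalent to the direct sum of the Kronecker blocks of the strings and of
\begin{equation}\label{regpencil}
\begin{bmatrix}\lambda I_r&-A_0\\-I_r&\lambda I_r\end{bmatrix}.
\end{equation}

\subsection{Solvability and General Solution}

\begin{theorem}\label{th1}
There are integers $\kappa\ge0$ and $\kappa'=\kappa+pq-mn\ge0$, a surjective $\K_0$-linear map $C\mapsto(C_0,\gamma(C))\in\K^{r\times r}\times\K^{\kappa'}$, and a $\K_0$-linear map
\[
\Lambda:\K^{r\times r}\times\K^\kappa\times\K^{p\times q}\to\K^{m\times n},
\]
all constructed from $E,F,A,B$, with the following properties.
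\begin{enumerate}
\item Equation (\ref{star}) is solvable if and only if $\gamma(C)=0$ and
\begin{equation}\label{starcore}
Z=A_0Z^\star+C_0
\end{equation}
is solvable. In that case $X=\Lambda(Z,t,C)$, where $Z$ solves (\ref{starcore}) and $t\in\K^\kappa$, gives each solution of (\ref{star}) exactly once.
\item Outside the exceptional case, (\ref{star}) is solvable if and only if $\gamma(C)=0$ and the standard Stein equation
\begin{equation}\label{starstein}
W=A_0WA_0^\star+A_0C_0^\star+C_0
\end{equation}
is solvable. If so, and if $\boldsymbol W$ is the general solution of (\ref{starstein}), then the general solution of (\ref{star}) is
\[
\boldsymbol X=\Lambda\bigl(\theta\boldsymbol W+\ov\theta(A_0\boldsymbol W^\star+C_0),\,t,\,C\bigr),\qquad t\in\K^\kappa .
\]
\item In all cases, $O(N^3)$ operations suffice to compute $A_0$, to evaluate the above maps, to decide whether (\ref{star}) is solvable, and to find a solution if there is one.
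\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Item 1}. Let the columns of $T_j$ be the chosen basis of $V_j$. Put $X=T_0X'T_2^\star$ and $C=T_1C'T_3^\star$. Then (\ref{star}) becomes an equation of the same form, with
\[
E'=T_1^{-1}ET_0,\quad A'=T_1^{-1}AT_2,\quad F'^\star=T_3^{-1}F^\star T_2,\quad B'^\star=T_3^{-1}B^\star T_0 .
\]
These are the matrices of the cycle in the new bases. We drop the primes.

The rows and columns of $X$ are indexed by the basis vectors of $V_0$ and $V_2$, and those of $C$ by the basis vectors of $V_1$ and $V_3$. A dot stands for all $r$ indices of the regular part. For a vector $z$ of a string, $z^-$ and $z^+$ denote its predecessor and successor. A term that contains a missing neighbour is zero. The entries of (\ref{star}) fall into three groups.

(i) \emph{Both indices are regular.} With $Z=X(\cdot,\cdot)$ and $C_0=C(\cdot,\cdot)$, these entries form (\ref{starcore}).

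(ii) \emph{One index is regular.} For a string vector $v$, put $x_v=X(v,\cdot)^\star$ if $v\in V_0$, and $x_v=X(\cdot,v)$ if $v\in V_2$. For string vectors $z\in V_1$ and $w\in V_3$, the entries $(z,\cdot)$ and $(\cdot,w)$ of (\ref{star}) read
\[
x_{z^-}-x_{z^+}=C(z,\cdot)^\star,\qquad x_{w^-}-A_0x_{w^+}=C(\cdot,w).
\]
So each string carries one chain of width $r$ on its own interval.

(iii) \emph{Neither index is regular.} For string vectors $z\in V_1$ and $w\in V_3$, the entry $(z,w)$ reads
\begin{equation}\label{entry}
X(z^-,w^-)-\ov{X(w^+,z^+)}=C(z,w).
\end{equation}
Consider the unordered pairs $\{v,v'\}$ of string vectors with $v\in V_j$ and $v'\in V_{j+2}$ for some $j$. A pair with $j$ even carries one unknown entry of $X$, and a pair with $j$ odd carries one equation (\ref{entry}). Let the successor of $\{v,v'\}$ be $\{v^+,v'^+\}$, when both vectors exist. Strings are finite, so the pairs are partitioned into finite maximal sequences of successors. By (\ref{entry}), each sequence is a chain of width one.

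Every entry of $X$, and every entry of $C$, occurs in exactly one of the systems just listed. Apply Lemma \ref{lchain} to the chains. Let $t\in\K^\kappa$ collect the parameters of the free chains, and let $\gamma(C)\in\K^{\kappa'}$ collect the left-hand sides of (\ref{cond}) for the constrained chains. Let $\Lambda$ assemble $X$ from $Z$ and from the substitutions in Lemma \ref{lchain}, and return to the original bases. This proves Item 1.

The map $C\mapsto(C_0,\gamma(C))$ is onto, because each condition (\ref{cond}) has its own term $c_a$. In a chain of width $u$, the number of scalar unknowns minus the number of scalar equations is $u$ if the chain is free, $-u$ if it is constrained, and $0$ otherwise. Hence $\kappa-\kappa'=mn-pq$.

\textit{Proof of Item 2}. Apply Item 1 of Lemma \ref{lcore} to (\ref{starcore}).

\textit{Proof of Item 3}. The decomposition and the changes of basis cost $O(N^3)$ by Proposition \ref{pdec}. Group (ii) has $O(N)$ steps of cost $O(r^2)$, and group (iii) has $O(N^2)$ scalar steps. Group (i) is handled by Item 3 of Lemma \ref{lcore}.
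\end{proof}

\begin{remark}
If $E=I$ and $F=I$, then $\alpha$ is bijective and all strings have type $\sJ^0$. Hence $\kappa=\kappa'=0$, and $A_0$ is similar to the nonsingular part of $AB^\star$. Item 2 is then the reduction of \cite{zld} with the nilpotent part removed. The exceptional case must be excluded from Item 2: in characteristic two the scalar equation $z=z+1$ has no solution, while (\ref{starstein}) is $w=w$.
\end{remark}

\subsection{Degree of Freedom}

\begin{theorem}\label{th2}
Let $\rho$ be the number of strings of type $\sR$. Then
\begin{equation}\label{kappa}
\kappa=r\rho+\frac12\sum_{(S,S')}\#\{h\in H(S,S'):h+c+c'\text{ is odd}\},
\end{equation}
where the sum runs over all ordered pairs of strings, including $S=S'$, and $c,c'$ are their labels. The degree of freedom of (\ref{star}) is
\[
\delta=\kappa+\nu(A_0)\quad\text{if }\star=\T,\qquad\quad\delta=2\kappa+\sigma(A_0,A_0^{\Hh})\quad\text{if }\star=\Hh,
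\]
and it can be computed in $O(N^3)$ operations.
\end{theorem}

\begin{proof}
The free chains of group (ii) are those on strings of type $\sR$, and they contribute $r\rho$.

In group (iii) the two members of a pair are distinct. So each maximal sequence of unordered pairs comes from exactly two maximal sequences of ordered pairs. Let $(v_i,v'_{i'})$ be an ordered pair, taken from strings $S$ and $S'$ with intervals $I$ and $I'$. The difference $\tau=i-i'\equiv2\pmod4$ is constant along its sequence, and $i$ runs through $I\cap(I'+\tau)$. Thus the ordered sequences correspond to the triples $(S,S',\tau)$ for which this intersection is nonempty. The chain is free exactly when both ends are even. Lemma \ref{lcount}, with $\ell=2$ and $j=1$, now gives (\ref{kappa}).

By Item 1 of Theorem \ref{th1} with $C=0$, we have $\delta=e\kappa+\delta_0$. The rest follows from Lemma \ref{lcore}.
\end{proof}

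\subsection{Uniqueness and Solvability for Every Right-Hand Side}

The labels carry information that is absent from the Kronecker form of $Q(\lambda)$. For the two questions below, that information reduces to the ranks of the coefficients.

Write the product of the finite elementary divisors of $Q(\lambda)$, other than the powers of $\lambda$, as $\chi(\lambda^2)$. By (\ref{regpencil}), $\chi$ is the characteristic polynomial of $A_0$. Let $\mu_1,\dots,\mu_r$ be its roots, with multiplicity. We use two conditions.
\begin{itemize}
\item[(S1)] $Q(\lambda)$ does not have Jordan blocks of size at least two at both $0$ and $\infty$.
\item[(S2)] If $\star=\T$: $\mu_i\ne1$ for all $i$, and $\mu_i\mu_j\ne1$ for all $i\ne j$. If $\star=\Hh$: $\chi(t)$ and $t^r\ov\chi(1/t)$ are coprime. Over $\mathbf C$ the latter means $\mu_i\ov{\mu_j}\ne1$ for all $i,j$.
\end{itemize}

\begin{theorem}\label{th3}
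For arbitrary $E,F,A,B$, the following statements hold.
\begin{enumerate}
\item Equation (\ref{star}) has at most one solution for every $C$ if and only if (S1) and (S2) hold and
\begin{enumerate}
\item $Q(\lambda)$ has full column rank over $\K(\lambda)$;
\item $\operatorname{rank}E=m$ or $\operatorname{rank}A=n$;
\item $\operatorname{rank}F=n$ or $\operatorname{rank}B=m$.
\end{enumerate}
\item Equation (\ref{star}) is solvable for every $C$ if and only if (S1) and (S2) hold and
\begin{enumerate}
\item $Q(\lambda)$ has full row rank over $\K(\lambda)$;
\item $\operatorname{rank}E=p$ or $\operatorname{rank}B=q$;
\item $\operatorname{rank}F=q$ or $\operatorname{rank}A=p$.
\end{enumerate}
\item For a given $C$, equation (\ref{star}) has a unique solution if and only if the conditions of Item 1 hold and $\gamma(C)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Item 1}. We must decide when $\kappa=\delta_0=0$. By Item 2 of Lemma \ref{lcore}, $\delta_0=0$ is equivalent to (S2).

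Condition (a) says that there is no string of type $\sR$. It is necessary, for the following reasons. A string $\sR_\varepsilon$ paired with itself contributes $\lceil\varepsilon/2\rceil$ to (\ref{kappa}), which is positive for $\varepsilon\ge1$. A string $\sR_0$ is a vector $v\in V_0$ with $Ev=0$ and $B^\star v=0$, or a vector $v\in V_2$ with $Av=0$ and $F^\star v=0$. Then $X=vy^\star$, respectively $X=yv^\star$, solves the homogeneous equation for every $y$.

Assume (a). Only pairs of types $\sJ^0_k$ and $\sJ^\infty_l$ can contribute to (\ref{kappa}). Let their labels be $c$ and $c'$. The set $H$ consists of $\min\{k,l\}$ consecutive integers starting at $-l$. So the pair contributes nothing exactly when
\[
\min\{k,l\}=1\qquad\text{and}\qquad c\equiv c'+l\pmod2 .
\]
The first condition holds for all pairs if and only if (S1) holds. The second says that the first vector of the $\sJ^0$ string, which lies in $V_{2c}$, and the last vector of the $\sJ^\infty$ string, which lies in $V_{2c'+2l}$, lie in the same space.

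The first vectors of the $\sJ^0$ strings form bases of $\ker B^\star\subseteq V_0$ and $\ker A\subseteq V_2$. The last vectors of the $\sJ^\infty$ strings form bases of $\ker E\subseteq V_0$ and $\ker F^\star\subseteq V_2$. Hence the second condition fails for some pair exactly when $\ker A$ and $\ker E$ are both nonzero, or $\ker B^\star$ and $\ker F^\star$ are both nonzero. These are the negations of (b) and (c).

\textit{Proof of Item 2}. Use the nondegenerate $\K_0$-bilinear form $\operatorname{Tr}_{\K/\K_0}\operatorname{tr}(X^\star Y)$. The adjoint of $X\mapsto EXF-AX^\star B$ is
\[
Y\mapsto E^\star YF^\star-BY^\star A .
\]
The first map is onto if and only if the second is injective. The pencil of the second is obtained by applying $\star$ to both coefficients of $Q(\lambda)$. This exchanges left and right singular blocks, and preserves (S1) and (S2). Now apply Item 1 with $(E^\star,F^\star,B,A)$ in place of $(E,F,A,B)$.

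\textit{Proof of Item 3}. The conditions are necessary by Item 1 and Theorem \ref{th1}. Conversely, (S2) makes the map $Z\mapsto Z-A_0Z^\star$ injective, and hence bijective. So (\ref{starcore}) is solvable, and $\gamma(C)=0$ gives a solution of (\ref{star}). It is unique by Item 1.
\end{proof}

Uniqueness is possible even when both $0$ and $\infty$ are eigenvalues of $Q(\lambda)$.

\begin{example}
Let $\star=\T$, $X=[x_1\ \ x_2]^{\T}$ and
\[
E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad F=\begin{bmatrix}0&1\end{bmatrix},\quad A=\begin{bmatrix}0\\1\end{bmatrix},\quad B=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
The strings lie on $[0,1]$, $[3,4]$ and $[1,3]$. Their types are $\sJ^0_1$, $\sJ^\infty_1$ and $\sL_1$, their labels are $0$, $1$ and $0$, and $r=0$. For the first two strings $H=\{-1\}$ and $-1+0+1$ is even. Hence $\kappa=0$ and $\kappa'=2$. Indeed,
\[
EXF-AX^{\T}B=\begin{bmatrix}0&x_1\\-x_2&0\end{bmatrix},
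\]
so there is a unique solution if $c_{11}=c_{22}=0$, and none otherwise.
\end{example}

\section{\label{s5}Equation $EXF=A\ov XB+C$}

We now consider
\begin{equation}\label{conj}
EXF=A\ov XB+C,
\end{equation}
where $E,A\in\K^{p\times m}$, $F,B\in\K^{n\times q}$ and $C\in\K^{p\times q}$. This equation has two cycles of length two. In the first, $V_0=\K^m$, $V_1=\K^p$, $\alpha x=Ex$ and $\beta x=A\ov x$. In the second, $V'_0=\K^n$, $V'_1=\K^q$, $\alpha x=F^{\T}x$ and $\beta x=B^{\T}\ov x$.

Decompose both cycles. Choose the bases of their regular parts so that $\alpha$ has the identity matrix. Let $A_0\in\K^{r\times r}$ and $B_0^{\T}\in\K^{s\times s}$ be the matrices of $\beta$ on these parts. Then $r\le\min\{m,p\}$ and $s\le\min\{n,q\}$. Let $\rho$ and $\rho'$ be the numbers of strings of type $\sR$ in the two cycles.

\subsection{Solvability, General Solution and Degree of Freedom}

\begin{theorem}\label{th4}
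Theorem \ref{th1} holds for equation (\ref{conj}), with $Z,W,C_0\in\K^{r\times s}$, with $A_0\ov ZB_0$ in place of $A_0Z^\star$ (and likewise for $\boldsymbol W$), and with the standard Stein equation
\[
W=A_0\ov{A_0}\,W\,\ov{B_0}B_0+A_0\ov{C_0}B_0+C_0
\]
in place of (\ref{starstein}). Moreover,
\begin{equation}\label{kappa2}
\kappa=s\rho+r\rho'+\sum_{(S,S')}\#H(S,S'),
\end{equation}
where $S$ and $S'$ run over the strings of the first and second cycle. The degree of freedom of (\ref{conj}) is $2\kappa+\sigma(A_0\ov{A_0},\ov{B_0}B_0)$.
\end{theorem}

\begin{proof}
Let $T_j$ and $T'_j$ be the basis matrices of $V_j$ and $V'_j$. The substitutions $X\mapsto T_0XT_0'^{\T}$ and $C\mapsto T_1CT_1'^{\T}$ replace $E,A,F^{\T},B^{\T}$ by
\[
T_1^{-1}ET_0,\qquad T_1^{-1}A\ov{T_0},\qquad T_1'^{-1}F^{\T}T'_0,\qquad T_1'^{-1}B^{\T}\ov{T'_0},
\]
which are the matrices of the cycles in the new bases. The regular entries of the equation form $Z=A_0\ov ZB_0+C_0$. For string vectors $z\in V_1$ and $w\in V'_1$, the other entries read
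\begin{align*}
X(z^-,\cdot)-\ov{X(z^+,\cdot)}B_0&=C(z,\cdot),\\
X(\cdot,w^-)-A_0\ov{X(\cdot,w^+)}&=C(\cdot,w),\\
X(z^-,w^-)-\ov{X(z^+,w^+)}&=C(z,w).
\end{align*}
The first line gives a chain of width $s$ on each string of the first cycle. The second gives a chain of width $r$ on each string of the second cycle. The third gives a chain of width one on each nonempty $I\cap(I'+\tau)$, where $I$ and $I'$ are intervals of strings of the two cycles and $\tau$ is even.

These systems partition the entries of $X$ and of $C$. So $\gamma$ and $\Lambda$ are defined by Lemma \ref{lchain}, at the same cost as in Theorem \ref{th1}. Lemma \ref{lcount} with $\ell=1$ gives (\ref{kappa2}), and Lemma \ref{lcore} gives the remaining assertions.
\end{proof}

\subsection{Uniqueness and Solvability for Every Right-Hand Side}

Put
\[
Q_1(\lambda)=\begin{bmatrix}\lambda E&-A\\-\ov A&\lambda\ov E\end{bmatrix},\qquad
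Q_2(\lambda)=\begin{bmatrix}\lambda F^{\T}&-B^{\T}\\-B^{\Hh}&\lambda F^{\Hh}\end{bmatrix}.
\]
For square complex coefficients, the following criterion reduces to Theorem 8 of \cite{di25}.

\begin{corollary}
Equation (\ref{conj}) has at most one solution for every $C$ if and only if one of the following holds.
\begin{enumerate}
\item Neither $Q_1$ nor $Q_2$ has a right singular block, and no eigenvalue of $Q_1$ is the reciprocal of an eigenvalue of $Q_2$ (with $1/0=\infty$ and $1/\infty=0$).
\item One of the pencils has right singular blocks, the other has only left singular blocks, and $\eta\le\varepsilon$ for every $\sR_\varepsilon$ of the former and every $\sL_\eta$ of the latter.
\end{enumerate}
It is solvable for every $C$ if and only if $Q_1^{\T}$ and $Q_2^{\T}$ satisfy one of these conditions.
\end{corollary}

\begin{proof}
The change of basis acts on $Q_1$ by the strict equivalence with factors $T_1\oplus\ov{T_1}$ and $T_0\oplus\ov{T_0}$. Each string then gives two copies of its Kronecker block. The regular part gives a pencil with determinant $\det(\lambda^2I-A_0\ov{A_0})$. The same holds for $Q_2$, with $\det(\lambda^2I-\ov{B_0}B_0)$.

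By (\ref{table}), $H(S,S')$ is nonempty exactly for the following pairs, in either order: $\sR$ with $\sR$, $\sJ^0$ or $\sJ^\infty$; $\sJ^0$ with $\sJ^\infty$; and $\sR_\varepsilon$ with $\sL_\eta$ when $\eta>\varepsilon$. The first assertion therefore follows from Theorem \ref{th4}.

For the second, use the form $\operatorname{Tr}_{\K/\K_0}\operatorname{tr}(X^{\T}Y)$. The adjoint of $X\mapsto EXF-A\ov XB$ is $Y\mapsto E^{\T}YF^{\T}-A^{\Hh}\ov YB^{\Hh}$, whose pencils are $Q_1^{\T}$ and $Q_2^{\T}$.
\end{proof}

\section{\label{s6}A General Equation}

The method also solves the periodic system
\begin{equation}\label{per}
E_kX_kF_k=A_kX_{k+1}B_k+C_k\quad(k=1,\dots,d),\qquad X_{d+1}=f(X_1),
\end{equation}
where $X_k\in\K^{m_k\times n_k}$, $C_k\in\K^{p_k\times q_k}$, and the coefficients are arbitrary matrices of compatible sizes.

If $f(X)=X^\star$, we form one cycle of length $4d$, with
\[
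V_{2k-2}=\K^{m_k},\quad V_{2k-1}=\K^{p_k},\quad V_{2d+2k-2}=\K^{n_k},\quad V_{2d+2k-1}=\K^{q_k}.
\]
The maps into $V_{2k-1}$ are $\alpha=E_k$ and $\beta=A_k$. The maps into $V_{2d+2k-1}$ are $\alpha=F_k^\star$ and $\beta=B_k^\star$. We choose the bases of the regular part so that every map has the identity matrix, except the one induced by $A_d$, whose matrix is called $A_0$.

If $f(X)=\ov X$, we form two cycles of length $2d$. The first has $V_{2k-2}=\K^{m_k}$ and $V_{2k-1}=\K^{p_k}$, with maps $E_k$ and $A_k$ into $V_{2k-1}$. The second is built in the same way from $n_k,q_k,F_k^{\T},B_k^{\T}$. Only the maps given by $A_d$ and $B_d^{\T}$ are conjugate-linear. On the regular parts we call their matrices $A_0$ and $B_0^{\T}$, and make all other matrices identities.

The numbers $r,s,\rho,\rho'$ are defined as before.

\begin{theorem}\label{th5}
Theorem \ref{th1} holds for system (\ref{per}), with $X=(X_k)$ and $C=(C_k)$, with (\ref{core}) and (\ref{aux}) in place of (\ref{starcore}) and (\ref{starstein}), and with $\Phi(\boldsymbol W)$ in place of $A_0\boldsymbol W^\star$. The cost is $O(d^2N^3)$, and $\kappa'=\kappa+\sum_k(p_kq_k-m_kn_k)$. The degree of freedom is $e\kappa+\delta_0$, where $\delta_0$ is given by Lemma \ref{lcore} and
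\[
\kappa=\begin{cases}
r\rho+\frac12\sum_{(S,S')}\langle S,S'\rangle_d,&f(X)=X^\star\quad(\ell=2d),\\[2pt]
s\rho+r\rho'+\sum_{(S,S')}\langle S,S'\rangle_0,&f(X)=\ov X\quad(\ell=d).
\end{cases}
\]
The sums run over the same pairs as in (\ref{kappa}) and (\ref{kappa2}), respectively.
\end{theorem}

\begin{proof}
Substitute $X_k\mapsto T_{2k-2}X_kT_{2d+2k-2}^\star$ in the first case, and $X_k\mapsto T_{2k-2}X_kT_{2k-2}'^{\T}$ in the second. Transform $C_k$ in the same way, using the next basis matrices. Since $X_{d+1}=f(X_1)$, the coefficients become the matrices of the cycles in the new bases.

With $Z_k=X_k(\cdot,\cdot)$, the regular entries read
\[
Z_k=Z_{k+1}+C_k(\cdot,\cdot)\quad(k<d),\qquad Z_d=\Phi(Z_1)+C_d(\cdot,\cdot).
\]
They are equivalent to (\ref{core}) for $Z=Z_1$, with $C_0=\sum_kC_k(\cdot,\cdot)$, and $Z_1$ determines the other $Z_k$.

The entries with exactly one regular index read
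\begin{align*}
X_k(z^-,\cdot)-X_{k+1}(z^+,\cdot)G_k&=C_k(z,\cdot),\\
X_k(\cdot,w^-)-G'_kX_{k+1}(\cdot,w^+)&=C_k(\cdot,w).
\end{align*}
Here $G_k$ and $G'_k$ are identities for $k<d$, while $G_d=B_0$ and $G'_d=A_0$. If $f(X)=X^\star$, then $X_{d+1}(v,\cdot)=X_1(\cdot,v)^\star$ and $X_{d+1}(\cdot,v)=X_1(v,\cdot)^\star$. So, as in Theorem \ref{th1}, each string carries one chain of width $r$. If $f(X)=\ov X$, each string of the first cycle carries a chain of width $s$, and each string of the second a chain of width $r$.

The remaining entries read
\[
X_k(z^-,w^-)-X_{k+1}(z^+,w^+)=C_k(z,w).
\]
If $f(X)=X^\star$, they form chains of width one along the unordered pairs of string vectors in $V_j$ and $V_{j+2d}$. Each chain comes from exactly two triples $(S,S',\tau)$ with $\tau\equiv2d\pmod{4d}$. If $f(X)=\ov X$, they form chains of width one along the pairs of string vectors in $V_j$ and $V'_j$. Each chain comes from one triple with $\tau\equiv0\pmod{2d}$.

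These systems partition all unknowns and all equations. Lemmas \ref{lcore}, \ref{lcount} and \ref{lchain} now give the assertions as in Theorems \ref{th1} and \ref{th2}. Since $D\le4dN$, the decomposition costs $O(d^2N^3)$, and the other steps cost $O(dN^3)$.
\end{proof}

\section{\label{s7}Conclusion}

We have shown that $EXF=Af(X)B+C$, with arbitrary coefficients, splits into chains that are solved by substitution and one equation with invertible coefficients. Except for the transpose in characteristic two, the latter is solved through a standard Stein equation of no larger size. In every characteristic, the splitting yields the general solution, the degree of freedom, criteria for uniqueness and for solvability with every right-hand side, and a cubic algorithm. The operation counts refer to exact arithmetic. The transformations are not unitary, and we make no claim about their stability in floating-point arithmetic.

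\begin{thebibliography}{99}

\bibitem{chiangT} C.-Y. Chiang, A note on the $\top$-Stein matrix equation, \emph{Abstr. Appl. Anal.} (2013), Article ID 824641.

\bibitem{chiangf} C.-Y. Chiang, On the solution of the linear matrix equation $X=Af(X)B+C$, arXiv:1310.8124.

\bibitem{dt13} F. De Ter\'an, The solution of the equation $AX+BX^\star=0$, \emph{Linear Multilinear Algebra} 61 (2013).

\bibitem{ddgmr} F. De Ter\'an, F. M. Dopico, N. Guillery, D. Montealegre and N. Reyes, The solution of the equation $AX+X^\star B=0$, \emph{Linear Algebra Appl.} 438 (2013).

\bibitem{di16} F. De Ter\'an and B. Iannazzo, Uniqueness of solution of a generalized $\star$-Sylvester matrix equation, \emph{Linear Algebra Appl.} 493 (2016), 323--335.

\bibitem{di25} F. De Ter\'an and B. Iannazzo, Uniqueness of solution of systems of generalized Sylvester and conjugate-Sylvester equations, arXiv:2503.12433.

\bibitem{dipr18} F. De Ter\'an, B. Iannazzo, F. Poloni and L. Robol, Solvability and uniqueness criteria for generalized Sylvester-type equations, \emph{Linear Algebra Appl.} 542 (2018); arXiv:1608.01183.

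\bibitem{dipr19} F. De Ter\'an, B. Iannazzo, F. Poloni and L. Robol, Nonsingular systems of generalized Sylvester equations: an algorithmic approach, \emph{Numer. Linear Algebra Appl.} 26 (2019); arXiv:1709.03783.

\bibitem{dfks} A. Dmytryshyn, V. Futorny, T. Klymchuk and V. V. Sergeichuk, Generalization of Roth's solvability criteria to systems of matrix equations, \emph{Linear Algebra Appl.} 527 (2017); arXiv:1704.04670.

\bibitem{df} P. Donovan and M. R. Freislich, \emph{The Representation Theory of Finite Graphs and Associated Algebras}, Carleton Math. Lecture Notes 5, Ottawa, 1973.

\bibitem{dfkks} D. Duarte de Oliveira, V. Futorny, T. Klimchuk, D. Kovalenko and V. V. Sergeichuk, Cycles of linear and semilinear mappings, \emph{Linear Algebra Appl.} 438 (2013), 3442--3453.

\bibitem{gant} F. R. Gantmacher, \emph{The Theory of Matrices}, Chelsea, New York, 1959.

\bibitem{hersch} M. Herschend, Solution to the Clebsch--Gordan problem for string algebras, arXiv:0902.2050.

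\bibitem{kosir} T. Ko\v sir, Kronecker bases for linear matrix equations, with application to two-parameter eigenvalue problems, \emph{Linear Algebra Appl.} 249 (1996).

\bibitem{serg} V. V. Sergeichuk, Computation of canonical matrices for chains and cycles of linear mappings, \emph{Linear Algebra Appl.} 376 (2004); arXiv:0709.2470.

\bibitem{stor} A. Storjohann, Deterministic computation of the Frobenius form, \emph{Proc. 42nd IEEE Symposium on Foundations of Computer Science}, 2001.

\bibitem{zld} B. Zhou, J. Lam and G.-R. Duan, Toward solution of matrix equation $X=Af(X)B+C$, \emph{Linear Algebra Appl.} 435 (2011), 1370--1398; arXiv:1211.0346.

\end{thebibliography}

\end{document}
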